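# Entropic Rerouting and the Log-Star Minimax Law for Supercritical Wasserstein Distance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two arbitrary laws on $[0,1]^d$ are each sampled $N$ times, and their distance $W_p$ is to be estimated. For $p>1$ and $d>2p$ we prove that the minimax absolute risk and the square root of the minimax quadratic risk are both

$$N^{-1/d}\,2^{-\Theta(\log^* N)}.$$

The principal result is the upper bound. An entropy argument for random walks along transport plans shows that a fixed fraction of the remaining statistical error disappears whenever the spatial scale is exponentiated four times. A recursive construction shows that this speed is optimal. In particular, the conjectured rate $(N\log N)^{-1/d}$ fails for $p>1$.

For $p=1$ and $d\ge3$ the upper bound is proved only for pairs at distance at most $2^{c\log^*N}N^{-1/d}$. The constants in the exponent are not matched, and no computational efficiency is claimed.

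## 1 Problem, scales, and the minimax law

Let $P,Q$ be probability measures on $[0,1]^d$, and let $W_p(P,Q)$ be their Euclidean Wasserstein distance. From two independent samples of size $N$ we form an estimator $\widehat W$. Put

$$M_N^{\rm abs}=\inf_{\widehat W}\sup_{P,Q}\mathbb E|\widehat W-W_p(P,Q)|,\qquad M_N^{\rm sq}=\inf_{\widehat W}\sup_{P,Q}\mathbb E(\widehat W-W_p(P,Q))^2 .$$

The number of applications of $\log_2$ needed to bring $N$ to a value at most $1$ is written $\log^*N$. Positive constants $c,C$ depend only on $(d,p)$ and may change between occurrences.

For $d>2p$, the plug-in estimator has risk $O(N^{-1/d})$ [5], and Niles-Weed and Rigollet [10] proved the lower bound $(N\log N)^{-1/d}$. The manuscript [3] attains the latter scale on trees and many structured classes, and conjectures it for all pairs. Manole and Niles-Weed [8] and Kato and Wang [7] obtain faster rates for separated pairs, which are sharp up to logarithms. We determine the factor left open by these bounds, up to constants in its exponent.

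**Theorem 1.1 (Supercritical minimax law).** *Let $p>1$ and $d>2p$. For all sufficiently large $N$,*

$$2^{-C\log^*N}N^{-1/d}\le M_N^{\rm abs}\le (M_N^{\rm sq})^{1/2}\le 2^{-c\log^*N}N^{-1/d}.$$

Thus the sample size at which the risk falls to $\varepsilon N^{-1/d}$ is a tower of twos of height $\Theta(\log(1/\varepsilon))$. The core of the paper is the following statement, which includes $p=1$.

**Theorem 1.2 (Near-diagonal upper law).** *Let $p\ge1$ and $d>2p$. If $0<\varepsilon\le1/C$ and $\log^*N\ge C\log(1/\varepsilon)$, then some estimator satisfies*

$$\sup_{W_p(P,Q)\le \varepsilon^{-1}N^{-1/d}}\mathbb E|\widehat W-W_p(P,Q)|\le C\varepsilon N^{-1/d}.$$

### 1.1 Components of the proof

(i) Section 2 reduces the upper bound to a Bayesian problem with a spatially local cost. It uses the dyadic transport inequality of [5, 14].

(ii) Section 3 makes small cubes nearly independent of the flow across the boundaries of much larger cubes. It combines the pinning idea of [9, 12] with polynomial estimators of the kind used in [6].

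(iii) Section 4 proves a rerouting lemma, which is the main new tool. Its entropy telescoping comes from the study of harmonic functions on graphs of polynomial growth [2].

(iv) Section 5 obtains a contraction from one scale to the next and proves Theorem 1.2. The overall scheme resembles quantitative homogenization [1].

(v) Sections 6 and 7 show that the upper bound is sharp. They use the moment-matching priors of support-size estimation [15], the designs of [11], and a variant of the induced-matching graphs of [4].

## 2 Grid reduction and a local cost

### 2.1 Pairs away from the diagonal

Let $\widehat W_0$ be the plug-in estimator and $\Delta=|\widehat W_0-W_p(P,Q)|$. For $d>2p$, [5, Theorem 1] gives $\mathbb EW_p(P_N,P)^p\le CN^{-p/d}$. By Efron–Stein, $W_p(P_N,P)^p$ has variance at most $C/N$. Hence

$$\mathbb E\Delta^{2p}\le CN^{-2p/d}.\tag{2.1}$$

Put $\alpha=\min(p,2)$. By [7, Theorem 3.1], for large $N$ and $0<t\le c$,

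$$\sup_{W_p(P,Q)\ge t}\mathbb E\Delta\le Ct^{1-\alpha}N^{-\alpha/d}.\tag{2.2}$$

**Proposition 2.1 (Globalization).** *Theorem 1.2 implies the upper bound in Theorem 1.1.*

*Proof.* Put $h=N^{-1/d}$, $\varepsilon=2^{-c\log^*N}$ with $c$ small, and $t=h/(2\varepsilon)$. Clip the estimator of Theorem 1.2 to $[0,2t]$. Let $\widehat W$ equal it when $\widehat W_0\le t$, and equal $\widehat W_0$ otherwise.

If $W_p>2t$ and the first branch is used, the error is at most $W_p\le2\Delta$. If $W_p<t/2$ and the second branch is used, then $\Delta\ge t/2$. By (2.1) and (2.2), the risk is therefore at most

$$C\varepsilon h+\mathbb E\Delta\mathbf 1_{\{\Delta\ge t/2\}}+2\sup_{W_p\ge t/2}\mathbb E\Delta\le C\varepsilon'h,\qquad \varepsilon'=\varepsilon^{\alpha-1}.$$

Now project $\widehat W$ onto $[\widehat W_0-u,\widehat W_0+u]$, where $u=h/\sqrt{\varepsilon'}$. If $\Delta\le u$, the error does not increase and is at most $2u$. Otherwise it is at most $2\Delta$. By (2.1), the quadratic risk is at most $Ch^2(\varepsilon'^{1/2}+\varepsilon'^{\,p-1})$. Since $p>1$, this is the claim. □

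### 2.2 A finite Bayesian problem

Until the end of Section 5 we work under the hypotheses of Theorem 1.2. We may assume that $N$ is a power of two. Choose $J$ with $\varepsilon N^{-1/d}/2<2^{-J}\le\varepsilon N^{-1/d}$, and put $V=2^{Jd}$. Quantizing at mesh $2^{-J}$ changes $W_p$ by at most $\sqrt d\,2^{-J}$.

Identify the cells with $\{0,\dots,2^J-1\}^d$ and multiply masses by $V$. A parameter is then a pair $x=(x^+,x^-)$ of measures of mass $V$. For a nonnegative matrix $\sigma$, let $\partial\sigma$ be its pair of marginals, and set

$$\operatorname{cost}(\sigma)=\sum_{u,u'}|u-u'|^p\sigma(u,u'),\qquad T(x)=\min_{\partial\sigma=x}\operatorname{cost}(\sigma).$$

The quantized distance is $2^{-J}(T(x)/V)^{1/p}$. The relevant parameters satisfy $T(x)\le\Gamma V$, where $\Gamma=C\varepsilon^{-2p}$.

The sample space is finite, so the estimators with values in $[0,\sqrt d]$ form a compact convex set. By the minimax theorem it suffices to bound the Bayes risk of each finitely supported prior on $\{T\le\Gamma V\}$. Fix such a prior. Since $|a^{1/p}-b^{1/p}|\le|a-b|^{1/p}$, it is enough to find an estimator $\widehat T\ge0$ with

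$$\mathbb E|\widehat T-T(x)|\le CV.\tag{2.3}$$

### 2.3 The penalized cost

Place the grid inside a dyadic cube of side $2^{J+1}$, at a position to be fixed in Lemma 2.3. Each dyadic subcube $B$ has two *signed copies* $B^\pm$, and we write $x(B^\pm)=x^\pm(B)$. The letter $v$ denotes a signed cube and $\ell(v)$ its side.

For measures of equal mass, the transport cost is at most $C\sum_B\ell(B)^p|\mu(B)-\nu(B)|$, the sum running down to single points [14, Proposition 1]. With the triangle inequality this gives, for pairs $z,z'$ of mass $V$,

$$T(z)\le(1+\Gamma^{-1})T(z')+\Lambda\sum_v\ell(v)^p|z(v)-z'(v)|,\qquad\Lambda=C\Gamma^{p-1}.\tag{2.4}$$

Let $y$ be $V$ times the pair of empirical measures of the first $N/2$ observations. It is integer valued, and the conditional variance of $y(v)$ is at most $C\varepsilon^{-d}x(v)$. Consequently

$$\mathbb E\sum_{\ell(v)=\ell}|x(v)-y(v)|\le C\varepsilon^{-d/2}\ell^{-d/2}V.\tag{2.5}$$

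For a power of two $r$, put $A=\Lambda r^p$ and $\xi=\sum_{\ell(v)\ge r}\ell(v)^p|x(v)-y(v)|$. Because $d>2p$, we can choose $r$ with $\varepsilon^{-1}\le r\le\varepsilon^{-C}$ so that $\Lambda\mathbb E\xi\le V$ and $Ar^{-d}\le1$.

Rescale $x$ on each signed cube of side $r$ so that its total agrees with $y$. Then round to multiples of $r^{-d}$, preserving these totals. The result $x^\circ$ satisfies $\mathbb E A\|x^\circ-x\|_1\le CV$. By integrality of the transportation polytope, $x^\circ$ has an optimal plan $\pi$ with entries in $r^{-d}\mathbb Z$. Fix one as a function of $(x,y)$, and define

$$\mathcal C(x,\sigma)=\operatorname{cost}(\sigma)+A\|\partial\sigma-x\|_1+A\sum_{\ell(v)\ge r}\ell(v)^p|\partial\sigma(v)-y(v)|.$$

**Lemma 2.2 (Accuracy of the penalized cost).** *Every $\sigma\ge0$ of mass $V$ satisfies $T(x)\le\mathcal C(x,\sigma)+V+\Lambda\xi$. Moreover $\mathbb E\,\mathcal C(x,\pi)\le\mathbb ET(x)+CV$.*

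*Proof.* The sides smaller than $r$ contribute at most $A\|z-z'\|_1$ to (2.4). Hence $T(x)\le(1+\Gamma^{-1})\mathcal C(x,\sigma)+\Lambda\xi$. If $\mathcal C(x,\sigma)\le\Gamma V$, this proves the first claim. Otherwise the claim is trivial.

Similarly $T(x^\circ)\le T(x)+V+A\|x^\circ-x\|_1+\Lambda\xi$. The last sum in $\mathcal C(x,\pi)$ vanishes, which gives the second claim. □

### 2.4 Scales and boundary information

Put $L=\lceil C_1\log r\rceil$, with $C_1$ to be chosen at the end of Section 5, and define

$$R_0=2^r,\qquad S_k=2^{R_k},\qquad R_{k+1}=2^{2^{2^{S_k}}}.$$

The hypothesis on $\log^*N$ ensures $R_L\le2^J$. Enlarge $R_L$ to $2^{J+1}$.

Let $\pi^{(R)}$ be the restriction of $\pi$ to pairs lying in different dyadic cubes of side $R$, and set $\Omega_k=\pi^{(R_k)}$. Then $\Omega_{k+1}$ is a function of $\Omega_k$, and $\Omega_L=0$. Below, $H$ and $I$ denote entropy and mutual information.

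**Lemma 2.3 (Boundaries carry little information).** *The grid can be positioned so that, for every dyadic $R\ge R_0$,*

$$\mathbb E\|\pi^{(R)}\|_1\le VR^{-3/4},\qquad H(\pi^{(R)})\le VR^{-2/3}.$$

*Proof.* Translate the grid by a uniform element of $r\mathbb Z^d\cap[0,2^J)^d$. This does not affect $\pi$. Two points at distance $t\ge1$ are separated with probability at most $\min(1,Crt/R)$, and

$$\min(1,Crt/R)\log(2t)\le Crt^p(\log R)/R.$$

Since $\mathbb E\operatorname{cost}(\pi)\le r^CV$, the quantity $X_R=\mathbb E\sum\pi^{(R)}(u,u')\log(2|u-u'|)$ has average at most $r^CV(\log R)/R$ over translations. By Markov's inequality and a union bound, some translation has $X_R\le\frac12VR^{-3/4}$ for all dyadic $R\ge R_0$. This gives the first bound.

Comparison with a geometric law shows that an $\mathbb N$-valued variable $\zeta$ has $H(\zeta)\le\beta+\mathbb E\zeta\log(1+1/\beta)$ for every $\beta>0$. Apply this to each entry of $r^d\pi^{(R)}$, with $\beta=R^{-1}|u-u'|^{-d-1}$. Summing gives $H(\pi^{(R)})\le CV/R+Cr^dX_R\log R$, which proves the second bound. □

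For a dyadic cube $B$ of side at least $R_0$, let $\mathcal C_B$ consist of the transport terms of $\mathcal C$ on $B\times B$ and the penalty terms inside $B^+$ and $B^-$. Define $m_B=y(B^+)+y(B^-)$ and

$$f_B(x,\sigma)=\min\{\mathcal C_B(x,\sigma'):\ \sigma'\ge0,\ \sigma'=\sigma\text{ off }B\times B,\ \sigma'(B\times B)=\sigma(B\times B)\}.$$

This function is $A$-Lipschitz in $x|_B$ for the $\ell_1$ norm. If $B$ has side $R_k$, then $f_B(\cdot,\pi)$ is determined by $(y,\Omega_k)$.

## 3 Pinning the posterior

Let $S$ be large and $n=2S^d$. Let $\mathcal F$ be the class of functions $F(z)=F_0(z\wedge S)$ on $\mathbb R_+^n$, where the minimum is coordinatewise, $F_0$ is $1$-Lipschitz for $\ell_1$, and $F_0(0)=0$. Such functions satisfy $|F|\le nS$. Put $\eta=S^{-d-2}$.

**Lemma 3.1 (Bounded Poisson deconvolution).** *Let $S^{-1}\le\tau\le1$ and $F\in\mathcal F$. There is a function $\widehat F$ on $\mathbb N^n$ with $|\widehat F|\le\exp(e^{7S})$ and*

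$$|\mathbb E\widehat F(\operatorname{Poi}(\tau z))-F(z)|\le\eta\qquad\text{for all }z\in\mathbb R_+^n.$$

*Proof.* In the variables $e^{-\tau z_i}\in[0,1]$, the function $F$ is $Se^S$-Lipschitz. Its Bernstein polynomial of degree $D=\lceil e^{3S}\rceil$ in each variable approximates it within $nSe^S/\sqrt D\le\eta/2$. The absolute values of the coefficients sum to at most $nS3^{Dn}$.

For $1\le k\le D$ put $t=(k-1)/(k+1)$. The Laguerre polynomials satisfy [13, (5.1.9) and (7.21.3)]

$$e^{-k\lambda}=(1-t)\sum_{j\ge0}t^je^{-\lambda}L_j(2\lambda),\qquad|e^{-\lambda}L_j(2\lambda)|\le1\quad(\lambda\ge0).$$

Also $e^{-\lambda}L_j(2\lambda)=\mathbb E\binom jZ(-2)^Z$ for $Z\sim\operatorname{Poi}(\lambda)$. Keep the terms $j<D^2n$. This gives a statistic bounded by $3^{D^2n}$, whose mean lies in $[-1,1]$ and is within $e^{-3Dn/2}$ of $e^{-k\lambda}$.

Estimate each monomial by the product of these statistics over the coordinates. The added bias is at most $n^2S3^{Dn}e^{-3Dn/2}\le\eta/2$. The estimator is bounded by $nS3^{Dn+D^2n^2}\le\exp(e^{7S})$. □

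For each $k<L$ and each cube $M$ of side $S_k$, let $Z_M$ be an independent vector of Poisson counts with means $\tau x|_M$, where $\tau=N/(4LV)$. All these vectors can be simulated from the unused $N/2$ observations, except with probability $2e^{-cN}$. This exception changes the risk for $W_p$ by $O(e^{-cN})$, and we ignore it.

**Proposition 3.2 (Pinning).** *There are data $Y$, consisting of $y$ and some of the $Z_M$, with the following property. Let $x'$ be a draw from the posterior given $Y$, conditionally independent of $x$. Fix $k<L$, and let $\mathbb P_\omega$ be the law of $x$ given $(Y,\Omega_{k+1})$. For each cube $M$ of side $S_k$, let $F_M$ be a $1$-Lipschitz function of the coordinates in $M$, possibly depending on $(Y,x)$. Then*

$$\mathbb E\sum_{B'}\Big|\sum_{M\subset B'}\Big(F_M(x')-\int F_M\,d\mathbb P_\omega\Big)\Big|\le CVS_k^{-1/4},$$

*where $B'$ ranges over the cubes of side $R_{k+1}$.*

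*Proof.* Write $S=S_k$. In each $B'$ choose a uniformly random cube $M'$ of side $S$. Record $M'$, together with $x|_{M'}\wedge S$ rounded within $\ell_1$-distance $\eta$. Let $\Theta_k$ consist of these records and $\Omega_{k+1}$. By Lemma 2.3, $H(\Theta_k)\le2VR_{k+1}^{-2/3}$.

Put $\delta_k=\exp(-3e^{7S_k})$ and start from $Y=y$. As long as some unused $Z_M$, at some level $k$, has $I(Z_M;\Theta_k\mid Y)>\delta_k$, add it to $Y$. These choices depend only on the prior. Such an addition lowers $H(\Theta_k\mid Y)$ by more than $\delta_k$ and raises none of the other conditional entropies. Hence at most $V\eta/(nS)$ cubes are used at level $k$.

Define

$$\mathsf d_M=\sup_{F\in\mathcal F}\big|\mathbb E[F(x|_M)\mid Y,\Theta_k]-\mathbb E[F(x|_M)\mid Y]\big|.$$

For unused $M$, Lemma 3.1 and Pinsker's inequality give $\mathbb E\mathsf d_M\le2\eta+\exp(e^{7S})\sqrt{2\delta_k}\le3\eta$. For the other cubes, $\mathsf d_M\le2nS$. Thus $\mathbb E\sum_M\mathsf d_M\le CV\eta$.

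Suppose first that every $F_M$ belongs to $\mathcal F$, and condition on $(Y,x)$. The mean of $F_M(x')$ is within $\mathbb E[\mathsf d_M\mid Y,\Omega_{k+1}]$ of $\int F_M\,d\mathbb P_\omega$. The record of $x'$ determines $F_{M'}(x')$ within $\eta$, so

$$\operatorname*{avg}_{M'\subset B'}\operatorname{Cov}\big(F_M(x'),F_{M'}(x')\big)\le nS\big(2\eta+\mathbb E[\mathsf d_M\mid Y]\big).$$

There are at most $V$ cubes $M$. By Cauchy–Schwarz, the expression in the statement is at most $CV\eta+CV\sqrt{nS\eta}\le CVS^{-1/2}$.

In general, put $\hat z=z\wedge S+(y-S)_+$. Up to an additive constant, $z\mapsto F_M(\hat z)$ belongs to $\mathcal F$. For a coordinate with $x_i\ge S/2$ we have $|\hat x_i-x_i|\le|y_i-x_i|$. For the other coordinates, $|\hat x_i-x_i|\le2(y_i-x_i)^2/S$. The variance bound for $y$ gives $\mathbb E\|\hat x-x\|_1\le CVS^{-1/4}$, which completes the proof. □

## 4 Entropic rerouting

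The next lemma shows that a fixed fraction of the average plan in a region can be replaced by a given sample plan, without changing what crosses the boundary. It is essential that this fraction does not deteriorate with the size of the region.

Let $(G_h)$ be a finite family of nonnegative matrices on $\mathcal V^+\times\mathcal V^-$, all with the same margins $m$. We regard their entries as weights on the edges of a complete bipartite graph. Let $s,h$ be independent indices with a common law, and put $\bar G=\mathbb E G_h$.

**Lemma 4.1 (Rerouting).** *For each $\alpha>0$ there are $\theta>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\mathcal U$ be a set of at most $n$ vertices. Suppose that $\bar G$ gives mass at most $n^{-\alpha}m(\mathcal U)$ to the edges with exactly one end in $\mathcal U$.*

*Then there are weights $a_s(z)\in[0,1]$ and $b_{s,h}(z)\in[-1,1]$, defined for edges and vertices $z$. They depend on $s,h$ only through $G_s,G_h$, vanish unless $z$ lies within $\mathcal U$, and satisfy:*

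1. *for every $s$, the matrix $a_sG_s+\mathbb E_h[b_{s,h}G_h]$, with entrywise products, has zero margins;*
2. *$\mathbb E_sb_{s,h}=-a_h$;*
3. *$\mathbb E\sum_e\sum_{v\in e}\big(G_s(e)|a_s(e)-a_s(v)|+G_h(e)|b_{s,h}(e)-b_{s,h}(v)|\big)\le n^{-\alpha/7}m(\mathcal U)$;*
4. *$\mathbb E\sum_vm(v)a_s(v)\ge\theta\,m(\mathcal U)$.*

*Proof.* **Step 1: a stationary walk.** Index the family by the matrices themselves, and normalize $m(\mathcal U)=1$. Merge the vertices outside $\mathcal U$ into two vertices $\infty^\pm$. Redefine $G_h(\infty^+,\infty^-)$ to be $G_h(\mathcal U^+\times\mathcal U^-)$. The margins at $\infty^\pm$ become $m(\mathcal U^\mp)$. Each $G_h$ is now a probability matrix, with margins that do not depend on $h$.

A *forward step with label $h$* moves from $v\in\mathcal V^+$ to $v'$ with probability $G_h(v,v')/m(v)$. A *backward step* moves from $v'\in\mathcal V^-$ to $v$ with probability $\bar G(v,v')/m(v')$. *Run $l$* consists of $2^l$ forward steps with one label $h_l$, each followed by a backward step.

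Put $i_0=\lceil\frac\alpha3\log_2n\rceil$ and $i_1=\lfloor\frac{2\alpha}3\log_2n\rfloor$. For $i_0\le i\le i_1$, the $i$-th walk $Z_0,\dots,Z_t$ starts from $m|_{\mathcal V^+}$ and performs runs $i,i-1,\dots,i_0$ with independent labels. Its length satisfies $t\le2^{i+2}\le4n^{2\alpha/3}$. Given the labels $\mathbf h$, a forward step of run $l$ traverses $e$ with probability $G_{h_l}(e)$, and a backward step does so with probability $\bar G(e)$.

**Step 2: endpoints that forget the label.** Let $H_i=H(Z_t\mid Z_0)\le\log(n+1)$ for the $i$-th walk. Conditioning further on the position after the first run gives $H(Z_t\mid Z_0,h_i)\ge H_{i-1}$. Therefore

$$I(h_i;Z_0,Z_t)\le H_i-H_{i-1}.$$

The right side telescopes. Hence for some $i\in(i_0,i_1]$ it is bounded by a constant depending only on $\alpha$. Fix this $i$.

Let $E=(Z_0,Z_t)$ if the walk stays in $\mathcal U$, and $E=\dagger$ otherwise. Then $I(h_i;E)\le I_0$ with $I_0=I_0(\alpha)$. Since $m(\mathcal U^+)\ge(1-n^{-\alpha})/2$, we have $\mathbb P(E\ne\dagger)\ge3/8$ for large $n$.

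Let $\lambda(s,\cdot)$ be the density of the law of $E$ given $h_i=s$ with respect to the law of $E$. Since $\mathbb E(\log\lambda(h_i,E))_+\le I_0+1$, the constant $K=e^{8(I_0+1)}$ satisfies $\mathbb P(\lambda(h_i,E)>K)\le1/8$. Define

$$q(s,E)=\mathbf 1\{E\ne\dagger,\ \lambda(s,E)\le K\},\qquad \bar q(E)=\mathbb E[q(h_i,E)\mid E],$$

$$\Phi=q(h_i,E)\bar q(E),\qquad\Psi_s=\lambda(s,E)q(s,E)q(h_i,E).$$

Then $0\le\Phi\le1$, $0\le\Psi_s\le K$, and $\mathbb E\Phi=\mathbb E\bar q^2\ge1/16$. Bayes' formula gives, for every function $\varphi$,

$$\mathbb E_s\Psi_s=\Phi,\qquad\mathbb E[\Phi\,\varphi(E)\mid h_i=s]=\mathbb E[\Psi_s\varphi(E)].\tag{4.1}$$

**Step 3: the weights.** A step *meets* an edge if it traverses it, and meets a vertex if that vertex is one of its ends. For $F\in\{\Phi,\Psi_s\}$ set

$$u_l^F(z)=2^{-i}\sum_{j}\mathbb E[F\mid\mathbf h,\ \text{step }j\text{ meets }z],$$

where $j$ runs over the forward steps of run $l$ and null events contribute zero. Define $w^F(z)$ by the same sum over all backward steps. Both $\sum_lu_l^F$ and $w^F$ are at most $2\max F$, and they vanish unless $z$ lies within $\mathcal U$.

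Counting arrivals and departures, the matrix $\sum_lu_l^FG_{h_l}-w^F\bar G$ has zero margin on $\mathcal V^-$. Its margin on $\mathcal V^+$ is

$$2^{-i}\,\mathbb E[F(\delta_{Z_0}-\delta_{Z_t})\mid\mathbf h].\tag{4.2}$$

With expectations over the labels, define

$$4Ka_s=\mathbb E[u_i^\Phi\mid h_i=s],$$

$$4Kb_{s,h}=\sum_{l<i}\mathbb E[u_l^\Phi\mid h_i=s,h_l=h]-\mathbb E[w^\Phi\mid h_i=s]-\sum_{l\le i}\mathbb E[u_l^{\Psi_s}\mid h_l=h]+\mathbb Ew^{\Psi_s}.$$

These weights have the required ranges. Property 1 follows from (4.2) and the second identity in (4.1). Property 2 follows from the first identity in (4.1) and linearity in $F$. Finally, $\mathbb E\sum_vm(v)a_s(v)=2\mathbb E\Phi/(4K)$, so property 4 holds with $\theta=1/(32K)$.

**Step 4: slow variation.** By Jensen's inequality, property 3 follows if, for each $F$,

$$2^{-i}\sum_{j<t}\ \sum_{j'\in\{j,j+1\}}\mathbb E\big|\mathbb E[F\mid\mathbf h,Z_j,Z_{j+1}]-\mathbb E[F\mid\mathbf h,Z_{j'}]\big|\le\tfrac12n^{-\alpha/7}.\tag{4.3}$$

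The probability of traversing an edge with exactly one end in $\mathcal U$ is at most $tn^{-\alpha}$. So, at an $L^1$ cost of $Ktn^{-\alpha}$, we may replace $F$ by a $[0,K]$-valued function of $(\mathbf h,Z_0,Z_t)$. Given $\mathbf h$, the Markov property yields

$$I(Z_0,Z_t;Z_{j+1}\mid Z_j)=H(Z_t\mid Z_j)-H(Z_t\mid Z_{j+1}),$$

$$I(Z_0,Z_t;Z_j\mid Z_{j+1})=H(Z_0\mid Z_{j+1})-H(Z_0\mid Z_j).$$

Each of these sums over $j$ to at most $\log(n+1)$. By the Pinsker and Cauchy–Schwarz inequalities, the left side of (4.3) is $O\big(K\sqrt{2^{-i}\log n}+Kn^{-\alpha/3}\big)$. Since $2^i\ge n^{\alpha/3}$, this proves (4.3) for large $n$. □

## 5 Contraction across scales

Let $Y$ and $x'$ be as in Proposition 3.2, and let $\theta$ be the constant of Lemma 4.1 for $\alpha=1/(2d)$. Call a nonnegative quantity *negligible* if its expectation is at most $Vr^CR_0^{-c}$, with constants independent of the level $k$. By (2.5), the sum of

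$$\zeta_B(x)=|x(B^+)-y(B^+)|+|x(B^-)-y(B^-)|$$

over the cubes of side $R_k$ is negligible.

**Proposition 5.1 (Geometric decay).** *For $0\le k\le L$ there are $(Y,\Omega_k)$-measurable numbers $g_B\in[0,2A]$, indexed by the cubes of side $R_k$, such that*

$$\mathbb E\sum_Bm_Bg_B^2\le8A^2(1-\theta)^kV.$$

*Moreover, with $u_B=\mathbb E[\mathcal C_B(x,\pi)\mid Y,\Omega_k]$ and $e_B(x',x)=(f_B(x',\pi)-u_B-m_Bg_B)_+$,*

$$\mathbb E\sum_Be_B(x',x)\le(2^{k+1}-1)\,Vr^CR_0^{-c}.$$

*Proof.* For $k=0$ take $g_B=2A$. We have

$$f_B(x',\pi)\le\mathcal C_B(x,\pi)+A\big(2m_B+\zeta_B(x)+\zeta_B(x')\big).$$

Averaging over $x$ given $(Y,\Omega_0,x')$ proves the claim at level $0$.

Assume the claim at level $k<L$, and write $R=R_k$ and $S=S_k$. Cubes of sides $R$, $S$ and $R_{k+1}$ are denoted by $B$, $M$ and $B'$. Condition on $(Y,\Omega_{k+1})$. Let $s,h$ be independent parameters drawn from $\mathbb P_\omega$, with plans $\pi_s,\pi_h$, and put $\bar\pi=\mathbb E_h\pi_h$.

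**Step 1: a competitor with the average boundary flow.** Take the signed cubes $B^\pm$ as vertices, and put $G_h(B^+,\tilde B^-)=\pi_h(B\times\tilde B)$. These matrices have margins $y$ and are determined by $\Omega_k(h)$.

Call $M$ *regular* if $\bar\pi$ gives mass at most $S^{-1/2}m_M$ to pairs with exactly one end in $M$. By Lemma 2.3, the sum of $m_M$ over irregular cubes is negligible. Apply Lemma 4.1 in each regular $M$ with $n=S^d$, and set all remaining weights to zero. Property 3 then holds in total with the bound $2VS^{-1/14}$. This remains negligible after multiplication by $AR^p$.

Call $B$ *open for $h$* if $G_h(B^+,B^-)<m_B/4$. The sum of $m_B$ over open cubes is at most $4\|\Omega_k(h)\|_1$, and hence negligible. Obtain $\pi_{s,h}$ from $\pi_h$ by inserting a minimizer for $f_B(s,\pi_h)$ in each $B$ that is not open. On the product of cubes corresponding to an edge $e$, define

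$$\sigma_s=a_s(e)\pi_s+\mathbb E_h\big[(1+b_{s,h}(e))\pi_{s,h}\big].$$

This matrix is nonnegative. By property 1, its marginals agree with $y$ on every $B^\pm$. It equals $\bar\pi$ on pairs in different cubes $M$. Therefore

$$f_M(s,\bar\pi)\le\mathcal C_M(s,\sigma_s).\tag{5.1}$$

**Step 2: the cost of the competitor.** The penalty terms of sides larger than $R$ vanish for all matrices involved. Hence $\mathcal C_M=\sum_z\mathcal C_z$, where $z$ ranges over the edges inside $M$, which carry the transport terms, and the vertices inside $M$, which carry the penalties. We claim that, up to errors with negligible sum,

$$\mathcal C_z(s,\sigma_s)\le a_s(z)\mathcal C_z(s,\pi_s)+\mathbb E_h\big[(1+b_{s,h}(z))\mathcal C_z(s,\pi_{s,h})\big].\tag{5.2}$$

For edges this is an identity. For a vertex $v$, let $\Delta_v$ be the sum of the terms of property 3 involving $v$, averaged over $h$. On $v$, the marginal of $\sigma_s$ is within $\ell_1$-distance $\Delta_v$ of

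$$a_s(v)\partial\pi_s+\mathbb E_h[(1+b_{s,h}(v))\partial\pi_{s,h}].$$

Comparing total masses shows that $t=a_s(v)+\mathbb E_hb_{s,h}(v)$ satisfies $|t|y(v)\le\Delta_v$. Also $|t|\le2$.

The penalty at $v$ is $CAR^p$-Lipschitz in the marginal. It is a weighted $\ell_1$ distance from a linear image of the marginal to a target of norm at most $As(v)+CAR^py(v)$. The triangle inequality gives (5.2) with error $CAR^p\Delta_v+2A|s(v)-y(v)|$, as claimed.

Put $D_z=\mathcal C_z(s,\pi_{s,h})-\mathcal C_z(h,\pi_h)$. By property 2, the mean over $s$ of the right side of (5.2) equals

$$\mathbb E_h\,\mathcal C_z(h,\pi_h)+\mathbb E_{s,h}\big[(1+b_{s,h}(z))D_z\big].\tag{5.3}$$

For edges between distinct cubes, $D_z=0$. Three terms remain for each $B$, indexed by $B^+$, $B^-$ and the edge joining them.

If $B$ is open, their total size is at most $A(2m_B+\zeta_B(s)+\zeta_B(h))$. These contributions are negligible.

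If $B$ is not open, then

$$|D_z|\le CAR^pm_B+A(\zeta_B(s)+\zeta_B(h)),\qquad m_B\le4G_h(B^+,B^-).$$

Property 3 therefore lets us replace the three weights, at negligible total cost, by

$$b_{s,h}(B)=m_B^{-1}\sum_\pm y(B^\pm)b_{s,h}(B^\pm).$$

Define $a_h(B)$ in the same way, with both weights zero when $m_B=0$. The three terms $D_z$ add up to $f_B(s,\pi_h)-\mathcal C_B(h,\pi_h)$.

Now condition on $s$ and $\Omega_k(h)$. This fixes the weight, the openness of $B$ and $f_B(s,\pi_h)$, while $\mathcal C_B(h,\pi_h)$ averages to $u_B(h)$. We have $f_B(s,\pi_h)-u_B(h)\le m_Bg_B(h)+e_B(s,h)$. Using property 2 again, the contribution of $B$ to the last term of (5.3) is at most

$$m_B\mathbb E_h\big[(1-a_h(B))g_B(h)\big]+2\,\mathbb E_{s,h}e_B(s,h),\tag{5.4}$$

up to errors with negligible sum.

**Step 3: contraction.** Define $g_{B'}\in[0,2A]$ by

$$m_{B'}g_{B'}=\sum_Bm_B\mathbb E_h\big[(1-a_h(B))g_B(h)\big],$$

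where the sum is over the cubes $B$ lying in regular cubes of $B'$. The omitted terms are negligible because $g_B\le2A$. By Cauchy–Schwarz, the inequality $(1-a)^2\le1-a$, and property 4,

$$m_{B'}g_{B'}^2\le(1-\theta)\sum_{B\subset B'}m_B\mathbb E_hg_B(h)^2.$$

This proves the first assertion at level $k+1$.

**Step 4: passage to an independent parameter.** The matrices $\bar\pi$ and $\pi$ agree on pairs in different cubes $B'$. Gluing minimizers on the cubes $M$ gives

$$f_{B'}(x',\pi)\le\sum_{M\subset B'}f_M(x',\bar\pi)+\kappa_{B'},$$

where $\kappa_{B'}$ is the cost of $\bar\pi$ on pairs of $B'\times B'$ lying in different cubes $M$. Also

$$u_{B'}=\sum_{M\subset B'}\mathbb E_h\mathcal C_M(h,\pi_h)+\kappa_{B'}.$$

Combining these relations with (5.1)–(5.4), we obtain, up to errors with negligible sum,

$$e_{B'}(x',x)\le\Big|\sum_{M\subset B'}\big(f_M(x',\bar\pi)-\mathbb E_sf_M(s,\bar\pi)\big)\Big|+2\sum_{B\subset B'}\mathbb E_{s,h}e_B(s,h).$$

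The sum over $B'$ of the first term is negligible, by Proposition 3.2 with $F_M=A^{-1}f_M(\cdot,\bar\pi)$. The same proposition with $F_M=A^{-1}\sum_{B\subset M}e_B(\cdot,x)$ shows that

$$\mathbb E\sum_B\mathbb E_{s,h}e_B(s,h)\le\mathbb E\sum_Be_B(x',x)+Vr^CR_0^{-c}.$$

Thus the expected total of the $e_B$ at most doubles, up to a negligible term. This completes the induction. □

*Proof of Theorem 1.2.* At level $L$ there is a single cube $B$. For it, $m_B=2V$ and $f_B(x',\pi)$ is the minimum of $\mathcal C(x',\sigma)$ over matrices of mass $V$. Take $\widehat T=u_B=\mathbb E[\mathcal C(x,\pi)\mid Y]$.

Choose $C_1$ so that $4A(1-\theta)^{L/2}\le1$. Then $\mathbb Em_Bg_B\le V$. Since $2^L\le r^C$ and $R_0=2^r$, we also have $\mathbb Ee_B\le V$ for small $\varepsilon$.

The pairs $(x',Y)$ and $(x,Y)$ have the same law. The first part of Lemma 2.2 therefore gives $\mathbb E(T(x)-\widehat T)_+\le CV$. Its second part gives $\mathbb E(\widehat T-T(x))\le CV$. Together these imply (2.3). □

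## 6 Matching gates

The remaining sections prove that the upper bound is sharp. Notation starts afresh.

**Definition 6.1 (Gate).** A *gate* of size $m\ge2$, order $D$, defect $\lambda$ and failure probability $\kappa$ is a bipartite graph with $m$ vertices on each side, together with two random vertex sets $X_0,X_1$, such that:

- $X_0\cap F$ and $X_1\cap F$ have the same law whenever $|F|\le D$;
- with probability at least $1-\kappa$, the graph induced by $X_1$ has a matching with at least $m/512$ edges;
- with probability at least $1-\kappa$, the graph induced by $X_0$ has at most $\lambda m$ non-isolated right vertices.

The *parity gate* consists of two disjoint edges. The set $X_1$ is a uniformly chosen edge, and $X_0$ is a uniformly chosen non-adjacent left–right pair. It has $m=2$, $D=1$ and $\lambda=\kappa=0$.

**Lemma 6.2 (Small gates of high order).** *For each sufficiently large power of two $D$ there is a gate of order $D$ with $m\le\exp((\log D)^6)$, $\lambda=1/D$ and $\kappa=e^{-D}$.*

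*Proof.* **Priors.** Let $z_0,\dots,z_D$ be the Chebyshev extreme points of $[D,D+D^3]$, with Lagrange basis $\ell_j$. With $T_D$ the Chebyshev polynomial,

$$\sum_j|\ell_j(1)|=T_D\big(1+2(D-1)/D^3\big)\le\cosh2<4.$$

The signed measure $\frac12\big(\delta_1-\sum_j\ell_j(1)z_j^{-1}\delta_{z_j}\big)$ annihilates $z,\dots,z^{D}$. Complete its positive and negative parts to probability measures $\nu_1$ and $\nu_0$ by adding atoms at $0$. These have the same first $D$ moments, mean at most $2$, and support in $[0,2D^3]$. Also $\nu_1\{1\}=1/2$ and $\nu_0(0,\infty)\le2/D$.

Put $R=D^8$ and $q=64R=2^b$. Under hypothesis $\beta\in\{0,1\}$, each of $R$ independent rows $s$ draws $\alpha_s\sim\nu_\beta$. It then *marks* each $u\in\{0,1\}^b$ independently with probability $\alpha_s/q$. Any $D$ entries of a row have the same joint law under both hypotheses.

Apply Hoeffding's inequality to $\sum_s\alpha_s$ and to the number of nonempty rows, and Chernoff's bound to the marks. With probability at least $1-e^{-D}$, there are at most $8R$ marks, and the number of nonempty rows is at least $R/4$ if $\beta=1$ and at most $3R/D$ if $\beta=0$.

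**Graph.** Choose a power of two $w\in[4b^2,8b^2)$. Let $\Gamma_1,\dots,\Gamma_R\subset\mathbb F_w^2$ be graphs of distinct polynomials of degree less than $b$. Each has $w$ points, and any two share fewer than $b$ points.

The left vertices are the arrays $z=(z_{l,\gamma})$ over $\mathbb Z/2w$, with $1\le l\le b$ and $\gamma\in\mathbb F_w^2$. Their number $m$ satisfies $\log m=O(b^5\log b)\le(\log D)^6$. Put

$$\sigma_{s,l}(z)=\sum_{\gamma\in\Gamma_s}z_{l,\gamma}\in\{0,\dots,2w-1\},\qquad h_s(z)=\big(\lfloor\sigma_{s,l}(z)/w\rfloor\big)_{l\le b}.$$

Call $z$ *$s$-deep* if $\sigma_{s,l}(z)\bmod w\ge b$ for every $l$. For uniform $z$ and $s\ne s'$, the vectors $\sigma_s$ and $\sigma_{s'}$ are independent and uniform.

The right vertices are the $m/64$ pairs $(s,z)$ with $h_s(z)=0$, padded by isolated vertices that never belong to $X_\beta$. Join $(s,z)$ to $z'=z+u\otimes\mathbf 1_{\Gamma_s}$ for every $u\in\{0,1\}^b$. Then $h_s(z')=u$. For $s'\ne s$, this shift increases each $\sigma_{s',l}$ by less than $b$. Hence $h_{s'}(z')=h_{s'}(z)$ whenever $z'$ is $s'$-deep.

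Put a left vertex $z$ in $X_\beta$ if, for some $s$, it is $s$-deep and $h_s(z)$ is marked in row $s$. Put $(s,z)$ in $X_\beta$ if $h_{s'}(z)$ is unmarked in row $s'$ for every $s'\ne s$. Each membership depends on at most one entry per row, so the gate has order $D$.

**The two cases.** If $X_\beta$ contains an edge at $(s,z)$, the mark witnessing its left end must lie in row $s$. For $\beta=0$ this leaves at most $(3R/D)(m/q)\le m/D$ non-isolated right vertices.

For $\beta=1$, fix one mark $u$ in each nonempty row $s$, and consider the $m/q$ corresponding edges. Discard an edge if its left end $z'$ is not $s$-deep. This removes a fraction at most $b^2/w\le1/4$. Also discard it if $h_{s'}(z)$ or $h_{s'}(z')$ is marked in some row $s'\ne s$. This removes a fraction at most $16R/q=1/4$.

The surviving edges lie in $X_1$. They are disjoint, because each left end determines its row. There are at least $(R/4)\,m/(2q)=m/512$ of them. □

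## 7 Crossbar cells and the matching lower law

Throughout this section $p>1$ and $d\ge3$.

### 7.1 Currents and certificates

Let $\mu$ be a finitely supported measure in the slab $0\le z_1\le H$. It *conducts current $I$ from $a$ to $b$ at cost $E$* if there are weighted chains of points from $a$ to $b$, of total weight $I$, with two properties:

- the hops leaving any point $z$ have total weight at most $\mu\{z\}$;
- the weighted sum of the $p$-th powers of the hop lengths is at most $E$.

Leaving unused mass in place then transports $\mu+I\delta_a$ to $\mu+I\delta_b$ at cost at most $E$.

A *certificate of voltage $U$* is a pair of functions $0\le\phi\le\psi\le U$, defined on the support of $\mu$ and on the two bounding hyperplanes. Both equal $0$ on the first hyperplane and $U$ on the second, and

$$\phi(z')-\psi(z)\le|z-z'|^p\qquad\text{for all }z,z'.\tag{7.1}$$

Its *price* is $\int(\psi-\phi)\,d\mu$. Mass added on the hyperplanes does not affect the price. Certificates combine in two ways, and prices add in both.

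- *Parallel rule.* Certificates of voltage $U$ in one slab combine if the supports are at mutual distance at least $U^{1/p}$.
- *Series rule.* Certificates in consecutive slabs combine, after adding constants, and their voltages add. To verify (7.1), apply it in each slab to the intermediate hyperplanes and use $\sum t_i^p\le(\sum t_i)^p$.

Fix $\xi\in(0,1]$ and a small constant $\vartheta>0$.

**Definition 7.1 (Cell).** A *cell* is a pair of random measures $\mu_0,\mu_1$ on $[0,H]\times[0,w]^{d-1}$. Its parameters satisfy $I>0$, $H,U\ge2$, $\rho:=w^p/U\ge2$, $0\le\epsilon\le1\le K$ and $0<\gamma\le\min(1,2^{p-1}-1)$. Almost surely:

1. $\mu_1$ conducts $I$ from $0$ to $He_1$ at cost at most $(1+\epsilon)IU$;
2. both measures have a *low* certificate, of voltage $U$ and price $0$;
3. both have a *high* certificate, of voltage $(1+\gamma)U$, with price at most $\epsilon IU$ for $\mu_0$ and at most $KIU$ for $\mu_1$;
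4. both have the same deterministic mass, at most $KIU/\xi$, and $Hw^{d-1}\le KIU$.

The *visibility* $\delta$ is the total variation distance between the laws, for $\beta=0$ and $\beta=1$, of two conditionally independent Poisson processes of intensity $\vartheta\mu_\beta$.

The initial cell is $\mu_\beta=\delta_0+\delta_{\beta e_1}$. It has $H=U=2$, $w=4$, $I=1$, $\epsilon=0$, $K=4^{d-1}$, $\gamma=\min(1,2^{p-1}-1)$ and $\delta\le2\vartheta$. Its certificates take $\phi(e_1)=1$, with $\psi(e_1)$ equal to $1$ or $1+2\gamma$.

### 7.2 Inserting a cell into a gate

**Lemma 7.2 (Crossbar).** *A cell and a gate produce a new cell, built from $\nu\le(m\rho)^C$ old ones, with*

$$\gamma'=\gamma/3,\qquad K'=CK,\qquad\epsilon'=C(\epsilon+K\lambda+\xi^{p-1}),\qquad\delta'\le(\nu\delta)^{D+1}+2\kappa,$$

*provided $\epsilon'\le1$. Moreover $\rho'\le(20m)^p$, and $H$ and $w$ grow by factors at most $(m\rho)^C$.*

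*Proof.* **Geometry.** Define $g$ by $2g^p=nU$, where $n$ is the least integer for which $g\ge wm^{3/(p-1)}$. Let $a\le10g$ be the least multiple of $2w$ that is at least $8g$. Put $w'=2ma$ and $H'=2nH+2g$. Since $U\le H^p$, we have $g\le nH$ and thus $H'\le4nH$.

For $0\le i<m$, left bundle $i$ occupies the part of $[0,nH]\times[0,w']^{d-1}$ where $z_2\in[2ia,2ia+a]$. For $0\le j<m$, right bundle $j$ occupies the part of $[nH+2g,H']\times[0,w']^{d-1}$ where $z_3\in[2ja,2ja+a]$.

Fill each bundle with $k=(a/2w)(w'/2w)^{d-2}$ parallel columns at pitch $2w$, each consisting of $n$ old cells in series. Draw $X_\beta$ conditioned on its good event in Definition 6.1. The cells of a bundle are independent copies of $\mu_1$ if its vertex belongs to $X_\beta$, and of $\mu_0$ otherwise. Set

$$\nu=2mnk,\qquad U'=3nU=6g^p,\qquad I'=mkI/512.$$

Then $I'U'=3\nu IU/1024$, and the asserted size bounds follow.

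A *wire* is a segment carrying atoms of mass $I$ at spacing at most $\xi$, including both ends. Let $o_{ij}=(nH,2ia,2ja,0,\dots,0)$. Add wires:

- from $0$ to the start of every left column;
- from the end of every column of left bundle $i$ to every $o_{ij}$;
- from every $o_{ij}+2ge_1$ to the start of every column of right bundle $j$;
- from the end of every right column to $H'e_1$.

For each edge $ij$ of the gate, also add a *bridge atom* of mass $kI$ at $o_{ij}+ge_1$. Since $g^{p-1}\ge m^3$, the added mass is at most $Cm^3kIg/\xi\le CI'U'/\xi$. The new volume is at most $C\nu Hw^{d-1}$. This proves property 4.

**Current.** For $\beta=1$, route current $kI$ through each edge of the matching. The cost per unit current is at most

$$2(1+\epsilon)nU+2g^p+4dw'\xi^{p-1}\le(1+\epsilon')U'.$$

Scaling the total current down to $I'$ proves property 1.

**Certificates.** Put $\bar U=nU=2g^p$. By the parallel and series rules, each bundle has a low and a high certificate, of voltages $\bar U$ and $(1+\gamma)\bar U$. We claim that these combine to total voltage $U^*$ in two cases:

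- $U^*=3\bar U$ and all bundles are low;
- $U^*=(3+\gamma)\bar U$ and the high bundles form a vertex cover of the gate.

Shift the right certificates so that they end at $U^*$. Let $v_i$ be the final value on left bundle $i$, and $u_j$ the initial value on right bundle $j$. Wires take the value of the face on which they lie. At the bridge atom $ij$ put $\phi=\psi=v_i+g^p$. In both cases,

$$0\le u_j-v_i\le(1+\gamma)\bar U\le(2g)^p\ \text{ for all }i,j,\qquad u_j-v_i\le2g^p\ \text{ on edges}.$$

All values lie in $[0,8g^p]$, so (7.1) is automatic at distance at least $8g$. This covers distinct bundles on the same side, distinct bridge atoms, and a bridge atom with a bundle not incident to it.

Pairs within one bundle and its outer hyperplane are covered by that bundle's certificate. Every remaining pair consists of a left point and a right point, or of a bridge atom and a point of an incident bundle or outer hyperplane. For these, (7.1) follows from the displayed inequalities as in the series rule.

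The first case gives the new low certificate. For $\beta=1$, take all right bundles as the cover. The price is at most $\nu KIU$. For $\beta=0$, take the vertices outside $X_0$ together with the non-isolated right vertices of $X_0$. The price is at most $\nu(\epsilon+K\lambda)IU$. This proves properties 2 and 3.

**Visibility.** The two observation laws of an old cell share a common part of mass $1-\delta$. We may therefore generate the observations by declaring each old cell *exposed* independently with probability $\delta$, so that only exposed cells depend on their type.

Without the conditioning of $X_\beta$, the observations have the same law under both hypotheses whenever at most $D$ cells are exposed. More cells are exposed with probability at most $(\nu\delta)^{D+1}$. The conditioning adds at most $2\kappa$. □

### 7.3 Iteration

**Theorem 7.3 (Matching lower law).** *If $p>1$ and $d\ge3$, then $M_N^{\rm abs}\ge2^{-C\log^*N}N^{-1/d}$ for all sufficiently large $N$.*

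*Proof.* Let $L=\log^*N$, let $C_2$ be a large integer, and put $\xi^{p-1}=2^{-C_2L}$. Let $D_L$ be the least power of two that is at least $(\log N)^2$. Working backward, let $D_{t-1}$ be the least power of two that is at least $\max\{(\log D_t)^7,2^{C_2L}\}$.

For large $N$ we have $D_1\le\dots\le D_L$. Writing $\log_2^{(j)}$ for the $j$-fold iterate, induction gives

$$D_{L-j}\le\max\{2^{C_2L},(\log_2^{(j+1)}N)^8\}.$$

Hence $D_1=2^{C_2L}$.

Starting from the initial cell, apply $L$ parity gates. During these steps $\nu$ is bounded by a constant $\nu_0$, and $\delta'\le(\nu_0\delta)^2$. Choose $\vartheta$ with $2\vartheta\nu_0^2\le1/e$. The resulting visibility is at most $\exp(-2^L)$.

Next apply the gates of Lemma 6.2 with orders $D_1,\dots,D_L$. Step $t$ uses $\nu_t\le\exp(C(\log D_t)^6)$ cells. Thus $\nu_1\le\exp(CL^6)$ and $\nu_{t+1}\le\exp(CD_t^{6/7})$. By induction, $\nu\delta\le1/e$ at every step, and the visibility after step $t$ is at most $3e^{-D_t}$.

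The final cell satisfies

$$K\le C^L,\qquad\gamma\ge c\,9^{-L},\qquad\epsilon\le C^L2^{-C_2L},\qquad H,w\le N^{o(1)},\qquad\delta\le3e^{-(\log N)^2},$$

where the constants do not depend on $C_2$. Choose $C_2$ so that $\epsilon\le\gamma/4$.

Put $\ell^d=2N/\vartheta$. Fill $[0,\ell]^d$ with $k$ columns at pitch $2w$, each made of $n$ independent final cells of type $\beta$, with $nkHw^{d-1}\ge c\ell^d$. Let $\mu$ be their sum and $\Pi=nkIU\ge c\ell^d/K$.

Form $\tilde P$ by adding mass $I$ to $\mu$ at the start of each column. Form $\tilde Q$ by adding mass $I$ to $\mu$ at the end of each column. Add the same deterministic atom at the origin to both, making their total mass $\mathfrak m=CK\Pi/\xi\ge\ell^d$.

For $\beta=1$, the transport cost is at most $(1+\epsilon)\Pi$. For $\beta=0$, the combined high certificate and weak duality show that it is at least

$$\int\phi\,d\tilde Q-\int\psi\,d\tilde P\ge(1+\gamma-\epsilon)\Pi.$$

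Rescale space by $\ell^{-1}$ and mass by $\mathfrak m^{-1}$. The values of $W_p$ under the two hypotheses are then separated by at least

$$c\gamma(\xi/K)^{1/p}\ell^{-1}\ge2^{-CL}N^{-1/d}.$$

The Poisson observations with intensities $\vartheta\tilde P$ and $\vartheta\tilde Q$ have laws within total variation $nk\delta\le\ell^d\delta=o(1)$ under the two hypotheses. Each has mean size at least $2N$, so with probability tending to one they supply two samples of size $N$. Le Cam's inequality for the two mixtures completes the proof. □

Theorem 1.1 follows from Theorem 1.2, Proposition 2.1, Theorem 7.3 and Jensen's inequality.

## 8 Consequences and the remaining constant

The function $2^{C\log^*N}$ grows more slowly than every fixed iterate of the logarithm. For $p>1$ and $d>2p$, Conjecture 26.4 of [3] is therefore false. So are its Conjectures 26.2 and 26.3, each of which implies the upper bound $(N\log N)^{-1/d}$. The plug-in estimator has worst-case risk of order $N^{-1/d}$ [3, Proposition 3.3 and its proof], so it is not minimax optimal either.

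**Problem 8.1 (Exact exponent).** *For $p>1$ and $d>2p$, decide whether*

$$\frac{-\log_2\big(N^{1/d}M_N^{\rm abs}\big)}{\log^*N}$$

*converges, and determine its limit if it does.*

Theorem 1.1 shows that this ratio eventually lies between two positive constants.
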